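\documentclass[letterpaper,10pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{natbib}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Eigmin}{Eigmin}
\DeclareMathOperator{\Eigmax}{Eigmax}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\QED}{\begin{flushright}{\bf Q.E.D.}\end{flushright}}

\begin{document}

\title{Residual-Based Nodewise Regression in Factor Models:\\ A Short Proof of Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Caner, Medeiros and Vasconcelos proved that nodewise regression on the residuals of a factor model yields consistent estimators of the precision matrices of errors and of returns. In their theorem the number of assets, $p$, may exceed the sample size, $n$, and the number of factors, $K$, may grow. We give a short proof for the same estimators, under assumptions implied by theirs. The only result we quote is a Bernstein inequality for mixing sequences. The proof also shows that: (1) the lasso penalty need not depend on $K$; (2) the rate for the precision matrix of returns can be improved by a factor of at least $\sqrt K$; and (3) their rates for Sharpe Ratios follow from the same argument. One hypothesis of their Sharpe Ratio theorems cannot hold in a model without intercepts, so we prove these results with intercepts allowed.
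\end{abstract}

\section{Introduction}

Optimal portfolios and their Sharpe Ratios are functions of the mean and the precision matrix of asset returns. With more assets than time periods the sample covariance matrix is singular, and some structure is needed to estimate the precision matrix.

\cite{cmv}, CMV from here on, assume that returns follow a model with observed factors and that the errors have a sparse precision matrix. They estimate that matrix by nodewise lasso regressions on least squares residuals, and then pass to the returns through the Sherman-Morrison-Woodbury formula. Their main result is that both estimators are consistent in the maximum row sum norm, at explicit rates. It is stated as their Theorem 1 for the errors and their Theorem 2 for the returns, and all of their portfolio analysis rests on it.

Their proof goes through thirteen lemmas. We prove both theorems in full from two: a union bound for sample moments, and the elementary rules for the error of a product and of an inverse. We then derive the Sharpe Ratio rates of their Theorems 3--8.

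\subsection{The Sources of the Simplification}

The largest saving comes from the choice of norm. We give the asset space $\R^p$ the maximum norm and the factor space $\R^K$ the Euclidean norm, and we measure every matrix as an operator between these spaces. The Woodbury correction is then a product of five operators, with no power of $p$ in the bound for any of them. Relative errors add in a product, so the rate can be read off. This replaces the three nested expansions in CMV, of five, four and seven terms, and the conversions between matrix norms that they require. Those conversions also lose powers of $K$.

Second, the residuals need no lasso theory of their own. The estimator depends on them only through their Gram matrix. This matrix is so close to the Gram matrix of the true errors that the difference can be discarded before the lasso is analyzed.

Third, a single scalar, the prediction error plus the penalized $l_1$ error, controls a whole row of the estimator. It satisfies a quadratic inequality that bounds it directly, and the Cauchy-Schwarz inequality then handles the diagonal entry. We need neither the Karush-Kuhn-Tucker conditions nor bounds for the squared nodewise errors or for their products with the factors.

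\subsection{A Brief Review of the Literature}

Nodewise regression is due to \cite{mb}. Its row-wise rates were obtained by \cite{vdg}, who also use the prediction error to control the diagonal, and by \cite{ck}. \cite{callot} apply it to portfolios. Our lasso step is a compressed form of the standard argument by the basic inequality and restricted eigenvalues; see \cite{brt} and Chapter 6 of \cite{bvdg}. Analyzing the lasso through a surrogate Gram matrix is familiar from \cite{lw}. We claim no novelty for these devices, or for the perturbation rules in Lemma \ref{la2}.

The model, the mixing and tail conditions, and the use of the inequality of \cite{mpr} go back to \cite{flm}, who threshold the error covariance matrix. Apart from CMV, the closest work is \cite{koike}, on the graphical lasso with known factors and high-frequency data. He observes that estimating the loadings has no first-order effect on the residual covariance matrix, and his Proposition 3.3 gives a row sum bound for the precision matrix of returns. That bound concerns a different estimator, requires bounded error eigenvalues, and depends on the total number of nonzero off-diagonal entries, so it does not imply the theorem proved here. \cite{seregina} studies nodewise regression with estimated factors, and \cite{ccst} use the estimator of CMV and quote their guarantee. We know of no proof of that guarantee other than the original one.

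\subsection{Organization of the Paper}

Section \ref{s2} treats the precision matrix of the errors, Section \ref{s3} that of the returns, and Section \ref{s4} the Sharpe Ratios. The proofs are in Supplement A. References to numbered statements of CMV follow the arXiv version.

\subsection{Notation}

For a vector, $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are the usual norms. For a matrix, $\|M\|_\infty$ is the largest absolute entry and $\|M\|_{l_\infty}$ is the largest absolute row sum. The $j$th unit vector is $e_j$, and $1_p$ is the vector of ones. The letters $c,C$ denote positive constants that do not depend on $n$ or on any index. We write wpa1 for ``with probability approaching one'', and
\[
a_n:=\sqrt{\ln (p)/n}.
\]

Without a subscript, $\|M\|$ is the operator norm when $\R^p$ carries $\|\cdot\|_\infty$ and $\R^K$ carries $\|\cdot\|_2$. Hence $\|MN\|\le\|M\|\|N\|$. For a $p\times p$ matrix, $\|M\|=\|M\|_{l_\infty}$. For a $K\times K$ matrix it is the spectral norm, which is at most $K\|M\|_\infty$. For a $p\times K$ matrix it is the largest Euclidean length of a row, and
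\begin{equation}
\|M'/p\|\le\|M\|\le\sqrt K\,\|M\|_\infty .\label{norm}
\end{equation}
The first inequality holds because $M'x/p$ is the average over $j$ of $x_j$ times the $j$th row of $M$.

\section{Factor Model and Nodewise Regression on Residuals}\label{s2}

The $p\times1$ vector of excess returns satisfies
\begin{equation}
y_t=Bf_t+u_t,\qquad t=1,\dots,n,\label{model}
\end{equation}
where $f_t$ holds $K\ge1$ observed factors and $B$ is a nonrandom $p\times K$ matrix. Placing the periods in columns gives $Y=BX+U$. Let $\Sigma_n:=\E[u_tu_t']$, $\Omega:=\Sigma_n^{-1}$ and $\Sigma_f:=\mathrm{cov}(f_t)$. Let $\Omega_j'$ be the $j$th row of $\Omega$, and let $\bar s$ be the largest number of nonzero entries in a row. Define
\[
\tau_j^2:=1/\Omega_{jj},\qquad v_j:=\tau_j^2\,\Omega_j,\qquad \eta_{j,t}:=v_j'u_t .
\]
Then $e_j'v_j=1$ and $\Sigma_nv_j=\tau_j^2e_j$, so $\eta_{j,t}$ is the error in the population regression of $u_{j,t}$ on the other coordinates of $u_t$.

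Least squares gives $\wh B:=YX'(XX')^{-1}$, the residuals $\wh U:=Y-\wh BX$, and their Gram matrix $\wh\Sigma:=\wh U\wh U'/n$. For a nonrandom penalty $\lambda>0$, which depends on $n$, set
\begin{equation}
\wh v_j\in\argmin_{v:\ e_j'v=1}\left\{v'\wh\Sigma v+2\lambda\|v\|_1\right\},\qquad
\wh\tau_j^2:=e_j'\wh\Sigma\wh v_j,\qquad
\wh\Omega_j:=\wh v_j/\wh\tau_j^2.\label{est}
\end{equation}
Any minimizer may be taken. Let $\wh\Omega$ have rows $\wh\Omega_j'$. This is the estimator of CMV. Indeed, if the entries of $v$ other than the $j$th are written as $-\gamma$, the objective is the lasso criterion in $\gamma$ for regressing the $j$th residual on the others, plus the constant $2\lambda$. Throughout, the proofs show that all inverses in the estimators exist wpa1.

\subsection{Assumptions and the Result for the Errors}

We say that a family of random variables has \emph{tail exponent} $q>0$ if each member $\xi$ satisfies $\P(|\xi|>x)\le C\exp(-cx^q)$ for all $x>0$.

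\begin{assum}\label{as1}
The sequence $\{(f_t,u_t)\}$ is strictly stationary, with strong mixing coefficients $\alpha(t)\le\exp(-ct^{q_0})$ for some $q_0>0$. Also $\E[u_t]=0$, $\E[u_tf_t']=0$ and $\Eigmin(\Sigma_n)\ge c$.
\end{assum}

\begin{assum}\label{as2}
The families $\{u_{j,t}\}$, $\{\eta_{j,t}\}$, $\{f_{k,t}\}$ have tail exponents $q_1,q_2,q_3$, and
\[
\nu^{-1}:=q_0^{-1}+1.5\,q_1^{-1}+1.5\max(q_1^{-1},q_2^{-1},q_3^{-1})>1.
\]
\end{assum}

\begin{assum}\label{as3}
$[\ln (p)]^{2/\nu-1}=o(n)$, $K^2=o(n)$ and $K=o(p)$.
\end{assum}

\begin{assum}\label{as4}
$\Eigmin(\Sigma_f)\ge c$.
\end{assum}

\begin{assum}\label{as5}
$K^2\bar s^{3/2}a_n^2\to0$ and $\bar s\,a_n\to0$.
\end{assum}

These are the conditions of CMV, with the same numbering and with unneeded parts removed. For instance, they take factors and errors to be independent. Our $\nu$ is their $\gamma_{\min}$, and we read their tail bounds as holding at every threshold, as their proofs do. Assumption \ref{as2} bounds all second moments, and Assumption \ref{as3} forces $p\to\infty$.

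\begin{thm}\label{t1}
Under Assumptions \ref{as1}--\ref{as5} there is a constant $C_0$ such that, whenever $\lambda\ge C_0a_n$ and $\bar s\lambda\to0$,
\[
\|\wh\Omega-\Omega\|_{l_\infty}=\max_{1\le j\le p}\|\wh\Omega_j-\Omega_j\|_1=O_p(\bar s\lambda)=o_p(1).
\]
\end{thm}

\textbf{Remarks:}
\begin{enumerate}
\item The penalty of CMV is $\lambda_n:=C(K^2\bar s^{1/2}a_n^2+a_n)$, with $C$ large enough to dominate the noise, as in their Lemma A.5. Assumption \ref{as5} says exactly that $\bar s\lambda_n\to0$. So the choice $\lambda=\lambda_n$ gives their Theorem 1.
\item The choice $\lambda=C_0a_n$ is also allowed. It gives the rate $\bar s\sqrt{\ln(p)/n}$, in which $K$ does not appear.
\end{enumerate}

\section{Precision Matrix of the Returns}\label{s3}

The returns have covariance matrix $\Sigma_y=B\Sigma_fB'+\Sigma_n$. By the Sherman-Morrison-Woodbury formula, $\Gamma:=\Sigma_y^{-1}$ is
\begin{equation}
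\Gamma=\Omega-\Omega\, B\,H^{-1}(B'/p)\,\Omega,\qquad H:=(\Sigma_f^{-1}+B'\Omega B)/p.\label{gam}
\end{equation}
The estimator of CMV is
\begin{equation}
\wh\Gamma:=\wh\Omega-\wh\Omega\,\wh B\,\wh H^{-1}(\wh B'/p)\,\wh\Omega,\qquad
\wh H:=(\wh\Sigma_f^{-1}+\wh B'\wh\Omega_{sym}\wh B)/p,\label{gamhat}
\end{equation}
where $\wh\Omega_{sym}:=(\wh\Omega+\wh\Omega')/2$ and $\wh\Sigma_f:=XX'/n-\bar f\bar f'$. Here $\bar f$ is the time average of $f_t$, and $\bar u,\bar y$ are defined likewise. The mean $\mu:=\E[y_t]$ is estimated by $\wh\mu:=\bar y$.

\begin{assum}\label{as6}
$\|B\|_\infty\le C$, and $\Eigmin(B'B/p)\ge c$ for large $n$.
\end{assum}

\begin{assum}\label{as7}
(i). $\Eigmax(\Sigma_n)\le Cr_n$ with $r_n\ge1$. (ii). $\lambda\ge C_0a_n$ and $\kappa_n\lambda\to0$, where $\kappa_n:=r_nK\bar s$.
\end{assum}

\begin{thm}\label{t2}
(i). Under Assumptions \ref{as1}--\ref{as4}, \ref{as6} and \ref{as7},
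\[
\|\wh\Gamma-\Gamma\|_{l_\infty}=O_p(d_n),\qquad d_n:=\kappa_n^2\lambda=r_n^2K^2\bar s^2\lambda .
\]
(ii). Under Assumptions \ref{as1}--\ref{as6},
\[
\|\wh\mu-\mu\|_\infty=O_p\left(K\sqrt{\ln(2K)/n}+a_n\right)=o_p(1).
\]
\end{thm}

\textbf{Remarks:}
\begin{enumerate}
\item Theorem 2(i) of CMV takes $\lambda=\lambda_n$, assumes $\bar sl_n\to0$, and gives the rate $\bar sl_n$, where
\[
l_n:=r_n^2K^{5/2}\max\left(\bar s\lambda_n,\ \sqrt{\bar sK\max[\ln (p),\ln (n)]/n}\right).
\]
Keeping only the first entry of the maximum shows that
\begin{equation}
\kappa_n\lambda_n\le d_n\le\bar sl_n/\sqrt K .\label{compare}
\end{equation}
So their Assumptions 6 and 7 imply ours, and part (i) implies their conclusion. Their conditions $r_n\to\infty$ and $r_n/p\to0$ are not needed.
\item Part (ii) implies their Theorem 2(ii), which has $\ln(n)$ in place of $\ln(2K)$.
\item If $r_n$ and $\bar s$ are bounded and $\lambda=C_0a_n$, then $\wh\Gamma$ is consistent once $K^2a_n\to0$. The condition $\bar sl_n\to0$ requires $K^3a_n\to0$.
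\end{enumerate}

\section{Sharpe Ratio Analysis}\label{s4}

Put $A:=1_p'\Gamma1_p/p$, $F:=1_p'\Gamma\mu/p$ and $D:=\mu'\Gamma\mu/p$. Define $\wh A,\wh F,\wh D$ in the same way from $\wh\Gamma$ and $\wh\mu$.

\subsection{The Role of an Intercept}

Theorems 3--8 of CMV assume $D\ge c$, which is part of their Assumption 8(ii). This is incompatible with model (\ref{model}). There $\mu=B\E[f_t]$, so every $w\in\R^p$ satisfies
\[
(w'\mu)^2\le\|\E[f_t]\|_2^2\,\|B'w\|_2^2\le CK\,w'\Sigma_yw
\]
by Assumptions \ref{as2} and \ref{as4}. Taking $w=\Gamma\mu$ gives $D\le CK/p\to0$. This is the classical fact that assets priced exactly by factors cannot offer a higher Sharpe Ratio than the factors; see \cite{grs} and \cite{ps}. Theorems \ref{t1} and \ref{t2} are not affected.

To obtain statements that are not vacuous, in this section we also allow the model
\begin{equation}
y_t=b_0+Bf_t+u_t,\qquad\|b_0\|_\infty\le CK.\label{model2}
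\end{equation}
In that case $\wh B$ and $\wh U$ are the slopes and residuals from least squares with a constant. The conditions below can then be met. For example, take $K=1$, $\E[f_t]=0$ and $\Sigma_n=I_p$. Let $1_p,B,z$ be mutually orthogonal vectors of signs, and set $b_0=1_p+z$. Then $A=F=1$ and $D=2$.

\subsection{Rates of Convergence}

For the global minimum-variance portfolio, and for the Markowitz portfolio with a bounded target return $\rho\ne0$, the squared Sharpe Ratios are
\[
SR^2=\frac{pF^2}{A},\qquad SR_{mv}^2=\frac{p\rho^2(AD-F^2)}{A\rho^2-2F\rho+D}.
\]
When the weights sum to one, the squared maximum Sharpe Ratio $(MSR^*)^2$ equals $MSR^2:=pD$ if $F>0$, and $MSR_c^2:=p(AD-F^2)/A$ otherwise \citep{mt}. Each of these five quantities is estimated by substituting $\wh A,\wh F,\wh D$. Its \emph{relative error} is the ratio of the estimate to the true value, minus one. Finally, the out-of-sample Sharpe Ratio of the weights $\wh w:=\wh\Gamma\wh\mu$ is $\wh{SR}_{mos}:=\wh w'\mu/(\wh w'\Sigma_y\wh w)^{1/2}$.

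\begin{thm}\label{t3}
Theorems \ref{t1} and \ref{t2} remain true in model (\ref{model2}). In either model, let the assumptions of Theorem \ref{t2}(i) hold, with $K^2d_n\to0$, $A\ge c$ and $D\ge c$.

(i). The relative error for $MSR^2$ is $O_p(K^2d_n)$. If $|F|\ge c$, the relative error for $SR^2$ is $O_p(Kd_n)$.

(ii). If $AD-F^2\ge c$, the relative errors for $SR_{mv}^2$ and $MSR_c^2$ are $O_p(K^2d_n)$. If also $|F|\ge c$, the same rate holds for $(MSR^*)^2$.

(iii). $1-\wh{SR}_{mos}^2/MSR^2=O_p(pK^3d_n^2)$.
\end{thm}

\textbf{Remarks:}
\begin{enumerate}
\item Assuming $K^3\bar sl_n\to0$, Theorems 3--7 of CMV state the rate $K^{3/2}\bar sl_n$ for $SR^2$, the rate $K^3\bar sl_n$ for $SR^2_{mv}$, and the rate $K^2\bar sl_n$ for the other three. By (\ref{compare}), parts (i) and (ii) imply all of these.
\item Their Theorem 8 adds the condition $p\bar sl_n\to0$ and states the rate $K^2\bar sl_n$. Part (iii) implies it, since $pK^3d_n^2\le(p\bar sl_n)K^2\bar sl_n$.
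\end{enumerate}

\section{Conclusion}

The consistency of residual-based nodewise regression rests on three facts. Residuals and errors have nearly the same Gram matrix. The nodewise lasso is stable under such a change. The Woodbury formula is stable in the operator norm that treats assets by their maximum and factors by their Euclidean length. The last step uses nothing about $\wh\Omega$ except its row sum error, so it applies equally to other estimators of a sparse error precision matrix.

\begin{thebibliography}{99}

\bibitem[Bickel et al.(2009)]{brt} Bickel, P., Y. Ritov, and A. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics} 37, 1705--1732.

\bibitem[B\"uhlmann and van de Geer(2011)]{bvdg} B\"uhlmann, P. and S. van de Geer (2011). \emph{Statistics for High-Dimensional Data}. Springer.

\bibitem[Callot et al.(2021)]{callot} Callot, L., M. Caner, A. \"O. \"Onder, and E. Ula\c{s}an (2021). A nodewise regression approach to estimating large portfolios. \emph{Journal of Business \& Economic Statistics} 39, 520--531.

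\bibitem[Caner et al.(2026)]{ccst} Caner, M., A. Capponi, N. Sun, and J. Y. Tan (2026). Designing agentic AI-based screening for portfolio investment. arXiv:2603.23300.

\bibitem[Caner and Kock(2018)]{ck} Caner, M. and A. B. Kock (2018). Asymptotically honest confidence regions for high dimensional parameters by the desparsified conservative Lasso. \emph{Journal of Econometrics} 203, 143--168.

\bibitem[Caner, Medeiros and Vasconcelos(2023)]{cmv} Caner, M., M. Medeiros, and G. F. R. Vasconcelos (2023). Sharpe Ratio analysis in high dimensions: Residual-based nodewise regression in factor models. \emph{Journal of Econometrics} 235, 393--417. arXiv:2002.01800.

\bibitem[Fan et al.(2011)]{flm} Fan, J., Y. Liao, and M. Mincheva (2011). High-dimensional covariance matrix estimation in approximate factor models. \emph{Annals of Statistics} 39, 3320--3356.

\bibitem[Gibbons et al.(1989)]{grs} Gibbons, M., S. Ross, and J. Shanken (1989). A test of the efficiency of a given portfolio. \emph{Econometrica} 57, 1121--1152.

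\bibitem[Koike(2019)]{koike} Koike, Y. (2019). De-biased graphical Lasso for high-frequency data. arXiv:1905.01494.

\bibitem[Loh and Wainwright(2012)]{lw} Loh, P.-L. and M. Wainwright (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. \emph{Annals of Statistics} 40, 1637--1664.

\bibitem[Maller and Turkington(2002)]{mt} Maller, R. and D. Turkington (2002). New light on the portfolio allocation problem. \emph{Mathematical Methods of Operations Research} 56, 501--511.

\bibitem[Meinshausen and B\"uhlmann(2006)]{mb} Meinshausen, N. and P. B\"uhlmann (2006). High-dimensional graphs and variable selection with the Lasso. \emph{Annals of Statistics} 34, 1436--1462.

\bibitem[Merlev\`ede et al.(2011)]{mpr} Merlev\`ede, F., M. Peligrad, and E. Rio (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. \emph{Probability Theory and Related Fields} 151, 435--474. arXiv:0902.0582.

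\bibitem[Pesaran and Smith(2024)]{ps} Pesaran, M. H. and R. P. Smith (2024). Identifying and exploiting alpha in linear asset pricing models with strong, semi-strong, and latent factors. arXiv:2405.02217.

\bibitem[Seregina(2021)]{seregina} Seregina, E. (2021). A basket half full: Sparse portfolios. arXiv:2011.04278.

\bibitem[van de Geer et al.(2014)]{vdg} van de Geer, S., P. B\"uhlmann, Y. Ritov, and R. Dezeure (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Annals of Statistics} 42, 1166--1202.

\end{thebibliography}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\section*{Supplement A}

Part 1 contains the two lemmas. Parts 2 and 3 prove Theorems \ref{t1} and \ref{t2}. Part 4 is needed only for the Sharpe Ratios.

\subsection*{Part 1}

We use Theorem 1 of \cite{mpr} in the following form.\footnote{Their tail condition, $\P(|\xi_t|>x)\le\exp(1-x^q)$, holds after rescaling $\xi_t$ by a constant. In the arXiv version, their Remark 1 covers strong mixing and their Remark 3 bounds the variance term $V$ by a constant. For $x>1$ their second and third terms are then each at most $\exp(-x^2/(Cn))$.} Let $\xi_t$ be a centered stationary sequence with $\alpha(t)\le\exp(-ct^{q_0})$ and tail exponent $q$, and suppose $\gamma^{-1}:=q_0^{-1}+q^{-1}>1$. Then for $n\ge4$ and $x>1$,
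\begin{equation}
\P\left(\left|\sum_{t=1}^n\xi_t\right|\ge x\right)\le n\exp\left(-\frac{x^\gamma}{C}\right)+2\exp\left(-\frac{x^2}{Cn}\right),\label{bern}
\end{equation}
where $C$ depends only on the constants and exponents in the mixing and tail bounds.

\begin{lemma}\label{la1}
Let $S:=UU'/n$. Under Assumptions \ref{as1}--\ref{as3}:

(i). There is a constant $C_1$ such that, wpa1, each of $\|S-\Sigma_n\|_\infty$, $\max_j\|(S-\Sigma_n)v_j\|_\infty$, $\|UX'/n\|_\infty$ and $\|\bar u\|_\infty$ is at most $C_1a_n$.

(ii). $\|XX'/n-\E[f_tf_t']\|_\infty$ and $\|\bar f-\E[f_t]\|_\infty$ are $O_p(\sqrt{\ln(2K)/n})$, and hence $O_p(a_n)$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{la1}}. Consider at most $N$ sequences as in (\ref{bern}), where $N\ge2$, and fix $L>0$. For large $n$, the probability that one of their averages exceeds $L\sqrt{\ln(N)/n}$ in absolute value is at most
\begin{equation}
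Nn\exp\left(-L^\gamma(n\ln N)^{\gamma/2}/C\right)+2N^{1-L^2/C}.\label{union}
\end{equation}
If $(\ln N)^{2/\gamma-1}=o(n)$, then $\ln N+\ln n=o((n\ln N)^{\gamma/2})$ and the first term tends to zero.

A tail exponent survives centering and can always be lowered. If $\xi$ and $\zeta$ have exponents $q$ and $q'$, then $\xi\zeta$ has exponent $(1/q+1/q')^{-1}$, because $|\xi\zeta|>x$ forces $|\xi|>x^{q'/(q+q')}$ or $|\zeta|>x^{q/(q+q')}$. Functions of $(f_t,u_t)$ inherit the mixing bound.

(i). The entries are the centered averages of $u_{l,t}u_{j,t}$, $u_{l,t}\eta_{j,t}$, $u_{l,t}f_{k,t}$ and $u_{l,t}$. By Assumption \ref{as2} we may take $\gamma=\nu$. With $N=p^3$ and $L^2=2C$, (\ref{union}) tends to zero by Assumption \ref{as3}.

(ii). The entries are the centered averages of $f_{k,t}f_{l,t}$ and $f_{k,t}$. Take $N=(2K)^2$. Since $\ln N=O(\ln n)$, the first term of (\ref{union}) tends to zero for any $\gamma\in(0,1)$. The second is small for large $L$, uniformly in $n$.
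\QED

We say that an estimator $\wh M$ of a nonrandom matrix $M$ has \emph{type} $(m,\theta)$ if
\[
\|M\|=O(m)\qquad\text{and}\qquad\|\wh M-M\|=O_p(m\theta).
\]
Thus $m$ bounds the size of $M$, and $\theta$ bounds the error relative to $m$. Either may be enlarged.

\begin{lemma}\label{la2}
(i). If $\wh M$ and $\wh N$ have types $(m_1,\theta)$ and $(m_2,\theta)$ with $\theta\to0$, then $\wh M\wh N$ has type $(m_1m_2,\theta)$.

(ii). If $\|M^{-1}\|=O(m)$, $\|\wh M-M\|=O_p(\delta)$ and $m\delta\to0$, then $\wh M^{-1}$ exists wpa1 and has type $(m,m\delta)$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{la2}}. (i). Use $\wh M\wh N-MN=(\wh M-M)\wh N+M(\wh N-N)$ and $\|\wh N\|=O_p(m_2)$.

(ii). We have $\|M^{-1}\|\|\wh M-M\|\le1/2$ wpa1, and then the Neumann series gives $\|\wh M^{-1}\|\le2\|M^{-1}\|$. Now use $\wh M^{-1}-M^{-1}=\wh M^{-1}(M-\wh M)M^{-1}$.
\QED

\subsection*{Part 2}

\noindent{\bf Proof of Theorem \ref{t1}}. In this proof $c$ is the lower bound on $\Eigmin(\Sigma_n)$. We have $\|\Omega_j\|_2\le1/c$ and $\tau_j^2=\E[\eta_{j,t}^2]\le\E[u_{j,t}^2]$. Since $\Omega_j$ has at most $\bar s$ nonzero entries,
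\begin{equation}
c\le\tau_j^2\le C,\qquad\|\Omega_j\|_1\le C\sqrt{\bar s},\qquad\|v_j\|_1\le C\sqrt{\bar s}.\label{pop}
\end{equation}

{\bf Step 1: the residuals.} Assumption \ref{as5} gives $K\sqrt{\bar s}\,a_n\to0$, and Assumption \ref{as4} bounds $\Eigmin(\E[f_tf_t'])$ away from zero. So Lemma \ref{la1}(ii) and Lemma \ref{la2}(ii), with $\delta=Ka_n$, give $\|(XX'/n)^{-1}\|=O_p(1)$. By Lemma \ref{la1}(i) and (\ref{norm}), $Z:=UX'/n$ has norm $O_p(\sqrt Ka_n)$. Least squares gives $\wh B-B=Z(XX'/n)^{-1}$ and $\wh\Sigma=S-(\wh B-B)Z'$. Hence
\begin{equation}
\|\wh B-B\|=O_p(\sqrt Ka_n),\qquad
\|\wh\Sigma-S\|_\infty\le\|\wh B-B\|\,\|Z\|=O_p(Ka_n^2)=o_p(a_n/\sqrt{\bar s}).\label{ols}
\end{equation}
Set $C_0:=4C_1$ and $\Delta:=\wh\Sigma-\Sigma_n$. By Lemma \ref{la1}(i), (\ref{pop}) and (\ref{ols}), wpa1
\begin{equation}
\|\Delta\|_\infty\le\lambda/2\qquad\text{and}\qquad\max_j\|\Delta v_j\|_\infty\le\lambda/2.\label{event}
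\end{equation}
The rest of the proof is deterministic on this event, and uniform in $j$.

{\bf Step 2: the lasso.} Let $h:=\wh v_j-v_j$, and let $h_J$ be its restriction to the support $J$ of $v_j$. We bound
\[
Q:=h'\wh\Sigma h+\lambda\|h\|_1,
\]
a sum of two nonnegative terms. Since $e_j'h=0$ and $\Sigma_nv_j=\tau_j^2e_j$, we have $h'\wh\Sigma v_j=h'\Delta v_j$. Comparing the objective in (\ref{est}) at $\wh v_j$ and at $v_j$ therefore gives
\[
h'\wh\Sigma h\le-2h'\Delta v_j+2\lambda(\|v_j\|_1-\|v_j+h\|_1)\le\lambda\|h\|_1+2\lambda(2\|h_J\|_1-\|h\|_1).
\]
That is, $Q\le4\lambda\|h_J\|_1\le4\lambda\sqrt{\bar s}\,\|h\|_2$. Consequently
\[
\frac{c\,Q^2}{16\bar s\lambda^2}\le h'\Sigma_nh\le h'\wh\Sigma h+\frac\lambda2\|h\|_1^2\le Q+\frac{Q^2}{2\lambda}.
\]
For large $n$ we have $16\bar s\lambda\le c$, so the last term is at most half of the left side. Thus $Q\le32\bar s\lambda^2/c$.

{\bf Step 3: the row.} By the Cauchy-Schwarz inequality for the positive semidefinite matrix $\wh\Sigma$, whose diagonal is bounded on the event (\ref{event}),
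\[
|\wh\tau_j^2-\tau_j^2|=|e_j'\Delta v_j+e_j'\wh\Sigma h|\le\lambda/2+(\wh\Sigma_{jj}Q)^{1/2}\le C\sqrt{\bar s}\,\lambda .
\]
In particular $\wh\tau_j^2\ge c/2$ for large $n$. Finally $\wh\tau_j^2(\wh\Omega_j-\Omega_j)=h-(\wh\tau_j^2-\tau_j^2)\Omega_j$, so by (\ref{pop})
\[
\|\wh\Omega_j-\Omega_j\|_1\le\frac2c\left(\frac Q\lambda+C\sqrt{\bar s}\,\lambda\cdot\sqrt{\bar s}\right)\le C\bar s\lambda .
\]
\QED

\subsection*{Part 3}

\noindent{\bf Proof of Theorem \ref{t2}}. (i). Assumption \ref{as7}(ii) gives $\bar s\lambda\to0$ and $K\bar sa_n\to0$, so Assumption \ref{as5} holds and Theorem \ref{t1} applies. By that theorem, (\ref{norm}), (\ref{pop}), (\ref{ols}) and Assumption \ref{as6},
\[
\wh\Omega\ \text{ has type }\ (\sqrt{\bar s},\sqrt{\bar s}\,\lambda),\qquad
\wh B\ \text{ and }\ \wh B'/p\ \text{ have type }\ (\sqrt K,\lambda).
\]
By Lemma \ref{la2}(i), $(\wh B'/p)\wh\Omega\wh B$ estimates the symmetric matrix $B'\Omega B/p$ with error $O_p(K\bar s\lambda)$. So does its symmetric part $\wh B'\wh\Omega_{sym}\wh B/p$, because transposition preserves the spectral norm. By Lemma \ref{la1}(ii), $\|\wh\Sigma_f-\Sigma_f\|=O_p(Ka_n)$, and Lemma \ref{la2}(ii) gives the same rate for the inverses. Therefore
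\begin{equation}
\|\wh H-H\|=O_p(K\bar s\lambda).\label{H}
\end{equation}
Also $\Eigmin(H)\ge\Eigmin(\Omega)\Eigmin(B'B/p)\ge c/r_n$. By Lemma \ref{la2}(ii), $\wh H^{-1}$ has type $(r_n,\kappa_n\lambda)$.

All five factors of the product in (\ref{gamhat}) now have a type with $\theta=\kappa_n\lambda$, and their sizes multiply to
\[
\sqrt{\bar s}\cdot\sqrt K\cdot r_n\cdot\sqrt K\cdot\sqrt{\bar s}=\kappa_n .
\]
By Lemma \ref{la2}(i) the product has type $(\kappa_n,\kappa_n\lambda)$. So does $\wh\Omega$, and hence so does $\wh\Gamma$. In particular $\|\wh\Gamma-\Gamma\|_{l_\infty}=O_p(\kappa_n^2\lambda)$.

(ii). Since $\wh\mu-\mu=B(\bar f-\E[f_t])+\bar u$, we have $\|\wh\mu-\mu\|_\infty\le CK\|\bar f-\E[f_t]\|_\infty+\|\bar u\|_\infty$. Lemma \ref{la1} gives the stated rate. It is $O(Ka_n)$, which tends to zero by Assumption \ref{as5}.
\QED

\subsection*{Part 4}

\noindent{\bf Proof of Theorem \ref{t3}}. In model (\ref{model2}), the slopes and residuals are unchanged if the regressors are taken to be $(1,(f_t-\E[f_t])')'$. These regressors have second moment matrix $\mathrm{diag}(1,\Sigma_f)$, have tail exponent $q_3$, and are uncorrelated with $u_t$. So the argument for (\ref{ols}) applies with $K+1$ in place of $K$. Nothing else in Parts 2 and 3 changes, which proves the first claim.

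Regard $1_p$ and $\mu$ as $p\times1$ matrices, so that (\ref{norm}) applies with one column. Then $1_p$ and $1_p'/p$ have norm one, while $\wh\mu$ and $\wh\mu'/p$ have type $(K,a_n)$. Since $\wh\Gamma$ has type $(\kappa_n,\kappa_n\lambda)$, Lemma \ref{la2}(i) gives
\[
\wh A-A=O_p(d_n),\qquad\wh F-F=O_p(Kd_n),\qquad\wh D-D=O_p(K^2d_n).
\]

(i). Divide these errors by $A$, $F$ and $D$, which are bounded away from zero wherever they are used. Vanishing relative errors add, up to a constant, under products and quotients.

(ii). Since $\Eigmax(\Gamma)\le\Eigmax(\Omega)\le C$, we have $A=O(1)$, $F=O(K)$ and $D=O(K^2)$. Hence $AD-F^2$ and $A\rho^2-2F\rho+D$ are both estimated with error $O_p(K^2d_n)$. Both are bounded away from zero, the second because it is at least $(AD-F^2)/A$. This gives the rates for $SR_{mv}^2$ and $MSR_c^2$. If $|F|\ge c$, then $\wh F$ has the sign of $F$ wpa1, so the estimate of $(MSR^*)^2$ uses the correct formula.

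(iii). We first gain a factor $\sqrt K$ by normalizing the loadings. Let $T:=(B'B/p)^{-1/2}$, so that $\|T\|\le C$, and write the product in (\ref{gamhat}) as
\[
\wh\Omega\,(\wh BT)\,(T\wh HT)^{-1}\,(T\wh B'/p)\,\wh\Omega .
\]
By (\ref{H}) and $\Eigmin(THT)\ge\Eigmin(\Omega)$, the middle factor still has type $(r_n,\kappa_n\lambda)$. The second still has type $(\sqrt K,\lambda)$. Since $BT/\sqrt p$ has orthonormal columns, $\|TB'/p\|\le1$, so the fourth factor has type $(1,\sqrt K\lambda)$. Thus $\wh\Gamma$ has type $(\kappa_n/\sqrt K,\kappa_n\lambda)$. With $w:=\Gamma\mu$, it follows that $\|\wh w-w\|_\infty=O_p(\sqrt Kd_n)$.

We have $\wh w\ne0$ wpa1, because $\wh\mu'\wh w=p\wh D$. Projecting $w$ on $\wh w$ in the inner product given by $\Sigma_y$,
\[
0\le pD-\wh{SR}_{mos}^2=\min_{x\in\R}\,(w-x\wh w)'\Sigma_y(w-x\wh w)\le p^2\|\Sigma_y\|_\infty\|\wh w-w\|_\infty^2 ,
\]
where the last step takes $x=1$. Since $\|\Sigma_y\|_\infty\le CK^2$, dividing by $pD\ge cp$ gives the rate $pK^3d_n^2$.
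\QED

\end{document}
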